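\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\title{The exact order of the error in the gamma approximation \\ of the market information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the market information of Brouty and Garcin, estimated from $n$ overlapping windows with prefixes of length $L$, when the signs of the price returns are independent and equally likely. We assume that $n$ is large and that $2\le 2^L\le n/(\ln n)^{C_0}$, for an absolute constant $C_0$. We expand the characteristic function of the estimator on a growing range of frequencies, with a remainder smaller than any power of $n$ and with the first two corrections in closed form. If moreover $L\ge 11$, we determine, up to absolute constants, the Kolmogorov distance between the estimator and every gamma distribution. This distance is of order $\min(1,2^{3L/2}/n)$ for the distribution used in the original test of market efficiency. It is of order $2^{3L/2}/n^2$ once the mean and the variance are matched, and no gamma distribution achieves a smaller order.
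\end{abstract}

\section{Introduction}

In its weak form, the efficient market hypothesis (EMH) says that past prices are of no help in forecasting future returns. When only the direction of each price move is recorded, it is translated into the requirement that the next move be up with probability $1/2$, whatever the previous moves. Brouty and Garcin~\cite{BG} measure the departure from this requirement by a difference of Shannon entropies, the market information, which takes into account the last $L$ moves.

Their test rests on an expansion of a characteristic function. For a fixed frequency, their Theorem~2 gives the first-order term contributed by a prefix observed $n_j$ times, with a remainder $O(n_j^{-2+1/(2q)})$ for each integer $q\ge2$. Multiplying these contributions leads them to a gamma distribution of shape $2^{L-1}$ and scale $1/(n\ln2)$. This does not tell how accurate the test is. The frequencies which determine a p-value are of order $n$, and the bound on the remainder does not tend to zero there. The length $L$ is fixed. Finally, the suffix counts are treated as independent binomial variables given the prefix counts, which they are not when the windows overlap.

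The limit itself is well established. For fixed $L$, it is the chi-square limit of a likelihood ratio statistic for Markov chains~\cite{AG,Billingsley}, which also underlies other entropy-based tests~\cite{Rukhin,KS,SM}. In applications, $L$ may grow with the sample: Shternshis and Marmi~\cite{SM} use blocks of length about $\frac12\log_2n$. Normal limits for statistics of many overlapping patterns are studied in~\cite{Mikhailov,Rukhin}.

The error bounds that we know of concern independent observations. For a multinomial sample with $r$ cells, the chi-square approximation of the likelihood ratio has an error $O(1/n)$ on smooth test functions~\cite{Gaunt} and, for $r\ge4$, $O(n^{-(r-1)/r})$ in Kolmogorov distance~\cite{UZ}. Very sparse samples are treated in~\cite{Daly}. For continuous observations, Bartlett's rescaling~\cite{Lawley} reduces the error to $O(n^{-2})$ in fixed dimension~\cite{BNH}, but its benefit for discrete data has been questioned~\cite{FJ}.

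Our purpose is to find the true size of the error for the estimator as it is computed, with discrete data and overlapping windows. We allow the number $2^L$ of prefixes to be as large as $n$ divided by a power of $\ln n$. Under the EMH and in this range, Theorem~\ref{th:cf} expands the unconditional characteristic function to all orders, at the frequencies relevant for the test. For $L\ge11$, Theorem~\ref{th:gamma} gives two-sided bounds for the distance to any gamma distribution, with no logarithmic loss. In particular, whenever the error of the original test tends to zero, changing its two parameters divides this error by a factor of order $n$, and this is optimal.

The proofs combine classical tools: the enumeration of walks with given transition counts~\cite{AEB,Whittle}, the diagram formula for cumulants~\cite{LS}, and van der Corput's estimates~\cite{Titchmarsh}. The form of our expansion is that of Box~\cite{Box}, and the idea of reading a Bartlett factor from a normalizing constant is due to Barndorff-Nielsen and Cox~\cite{BNC}.

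Section~\ref{sec:info} sets the notation. Section~\ref{sec:stat} states the results and applies them to the test, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Market information}\label{sec:info}

Let $X_1,\dots,X_{n+L}\in\{0,1\}$ be the indicators of a price increase. Throughout the paper we assume the EMH in the following form: the $X_i$ are independent and uniform. Let $\mathcal U$ be the set of binary words of length $L$ or $L+1$. For $u\in\mathcal U$, of length $|u|$, we put
$$N_u=\#\{1\le i\le n:\ X_i\cdots X_{i+|u|-1}=u\}.$$
The letter $w$ always denotes a prefix, that is a word of length $L$, so that $N_w=N_{w0}+N_{w1}$. The estimator of~\cite{BG} is $\widehat I^{L+1}=1+\widehat H^L-\widehat H^{L+1}$, where $\widehat H^p$ is the entropy in bits of $(N_u/n)_{|u|=p}$. We write
$$K=2^L,\quad \lambda=\frac nK,\quad \ell=\ln n,\quad a_u=\E N_u=n2^{-|u|},\quad x_u=\frac{N_u-a_u}{\sqrt\lambda},$$
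and we set $s_u=1$ if $|u|=L+1$ and $s_u=-1$ if $|u|=L$. We work with the rescaled estimator
\begin{equation}\label{eq:T}
T=n\ln(2)\,\widehat I^{L+1}=n\ln2+\sum_{u}s_uN_u\ln N_u=\sum_us_u\Big(N_u\ln\frac{N_u}{a_u}-N_u+a_u\Big).
\end{equation}
It lies in $[0,n]$. Its mean, variance and characteristic function are denoted by $m$, $v$ and $\varphi$.

Our standing assumption is
\begin{equation}\label{eq:range}
L\ge1,\qquad 2^L\le \frac n{(\ln n)^{C_0}},\qquad n\ge n_0,
\end{equation}
where $C_0$ and then $n_0$ are sufficiently large absolute constants. The letters $c$ and $C$ denote positive absolute constants, which do not depend on $C_0$, and $A\asymp B$ means $cB\le A\le CB$. Unless $L$ is said to be fixed, all estimates are uniform in the range~\eqref{eq:range}. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$.

Two elementary facts will be useful. First, the words of length $p$ read at two distinct positions coincide with probability $2^{-p}$, even if they overlap, as one sees by revealing the bits of the later word one by one. Hence
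\begin{equation}\label{eq:sumvar}
\sum_{|u|=p}\E x_u^2=K(1-2^{-p}),\qquad p\in\{L,L+1\}.
\end{equation}
Second, the event
$$\mathcal G=\Big\{\max_u|x_u|\le\ell^3\Big\}$$
has a complement of negligible probability. Indeed, sorting the positions modulo $L+1$ splits $N_u$ into at most $2\ell$ binomial variables of mean at most $\lambda$. By Bernstein's inequality, each of them deviates from its mean by more than $\ell\sqrt\lambda$ with probability at most $2e^{-\ell^2/3}$.

\section{Statistical perspective}\label{sec:stat}

We start with the exact distribution of the counts and with the cumulants of the estimator. We then turn to its characteristic function, its distribution function, and the level of the test.

\subsection{Estimator of the market information}

The de Bruijn graph has the prefixes as vertices. Each word of length $L+1$ is an edge, going from its first $L$ bits to its last $L$ bits. The sample is a walk of $n$ steps on this graph, from a vertex $\iota$ to a vertex $\omega$. Call a vector of counts \emph{admissible} for $(\iota,\omega)$ if the edge counts are integers of sum $n$, if $N_w=N_{w0}+N_{w1}$, and if the outflow minus the inflow at each $w$ is $\mathbf 1_{\{w=\iota\}}-\mathbf 1_{\{w=\omega\}}$. When all the vertices are visited, the last exits from the vertices $w\ne\omega$ form a spanning tree $\mathcal T$ directed towards $\omega$.

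For any such tree and any admissible vector $N$ with positive entries, the enumeration behind the BEST theorem and Whittle's formula~\cite{AEB,Whittle} gives
\begin{equation}\label{eq:whittle}
\proba(\iota,\omega,\mathcal T,N)=2^{-n-L}\prod_u(N_u!)^{-s_u}\prod_{wb\in\mathcal T}\frac{N_{wb}}{N_w}.
\end{equation}
Indeed, the corresponding walks are in bijection with the ways of ordering the exits from each vertex so that the edge of $\mathcal T$, if there is one, comes last.

On $\mathcal G$, expanding~\eqref{eq:T} in power series gives
\begin{equation}\label{eq:taylor}
T=\sum_{h\ge2}\lambda^{1-h/2}T_h,\qquad T_h=\frac{(-1)^h}{h(h-1)}\sum_us_u\Big(\frac\lambda{a_u}\Big)^{h-1}x_u^h .
\end{equation}
Let $R=2\lceil\ell^5\rceil$ and let $\widetilde T$ be the sum of the terms with $h\le R$. We denote by $\kappa_r$ the cumulant of order $r$.

\begin{pro}\label{pro:cum}
There are real numbers $\kappa_{r,j}$, independent of $n$, such that
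$$|\kappa_{r,j}|\le K^{j+1}\big(2L(r+j)\big)^{C(r+j)},$$
and there is an absolute power $\Lambda=\ell^{C}$ such that, under~\eqref{eq:range}, for $1\le r\le R$ and $0\le J<R/2$,
$$|\kappa_r(\widetilde T)|\le2K\Lambda^r,\qquad\Big|\kappa_r(\widetilde T)-\sum_{j=0}^J\frac{\kappa_{r,j}}{n^j}\Big|\le2K\Lambda^r\Big(\frac\Lambda\lambda\Big)^{J+1}.$$
For each fixed $r$, both $\E|T-\widetilde T|^r$ and $\kappa_r(T)-\kappa_r(\widetilde T)$ are negligible.
\end{pro}

Appendix~\ref{sec:proofcum} contains the proof.

\subsection{Asymptotic analysis}

\subsubsection{Characteristic function of the market information}

The counts live on a lattice, which usually limits the accuracy of a continuous approximation. The next proposition shows that the nonlinearity of the entropy damps the characteristic function far beyond the frequency $\lambda$ at which the lattice would be felt. Let $\nu_L$ be the number of rotation classes of words of length $L$ having exactly $L$ elements, and let $q=\lfloor\nu_L/3\rfloor$. Since $\nu_{11}=186$ and $\nu_L\ge(2^L-2^{L/2+1})/L$, we have
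\begin{equation}\label{eq:q}
q\ge\max(62,\,cK/L)\qquad\text{for }L\ge11.
\end{equation}

\begin{pro}\label{pro:high}
Under~\eqref{eq:range}, and up to a negligible additive term,
$$|\varphi(t)|\le\begin{cases}e^{-cq\min(t^2,1)}&\text{for }|t|\le\lambda^{5/2},\\ \lambda^{-q/30}&\text{for }\lambda^{2/5}\le|t|\le\lambda^{5/2}.\end{cases}$$
\end{pro}

This is proved in Appendix~\ref{sec:proofhigh}. We can now state the expansion. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients.

\begin{thm}\label{th:cf}
For every $L\ge1$ there are real polynomials $p_1,p_2,\dots$, independent of $n$, with
$$\deg p_j\le j,\qquad p_j(0)=0,\qquad\|p_j\|\le K^{j+1}(2Lj)^{Cj},$$
such that the following holds. Put
$$\Psi(t)=(1-\ii t)^{-K/2}\exp\Big(\sum_{1\le j\le\ell}\frac{p_j(y)}{n^j}\Big),\qquad y=\frac{\ii t}{1-\ii t}.$$
Under the EMH and~\eqref{eq:range}, $\varphi(t)-\Psi(t)$ is negligible, uniformly for $|t|\le\lambda^{2/5}$. The first two polynomials are
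$$p_1(y)=\frac{K^2}4\,y,\qquad p_2(y)=\frac{7K^3-3K^2}{12}\,(y+y^2),$$
and, up to errors $O(\ell^CK^4/n^3)$,
\begin{equation}\label{eq:mv}
m=\frac K2+\frac{K^2}{4n}+\frac{7K^3-3K^2}{12n^2},\qquad v=\frac K2+\frac{K^2}{2n}+\frac{7K^3-3K^2}{3n^2}.
\end{equation}
\end{thm}

The proof is given in Appendix~\ref{sec:proofcf}.

The factor $(1-\ii t)^{-K/2}$ is the gamma approximation of~\cite{BG}. A fixed frequency for $\widehat I^{L+1}$, as in their Theorem~2, corresponds here to $t$ of order $1/n$.

\subsubsection{Distance to the gamma distributions}

Let $d(T,\Gamma)$ be the Kolmogorov distance between the law of $T$ and a distribution $\Gamma$, that is the largest gap between their distribution functions.

\begin{thm}\label{th:gamma}
Assume the EMH, \eqref{eq:range} and $L\ge11$. For every gamma distribution $\Gamma'$, of mean $m'$ and variance $v'$,
$$d(T,\Gamma')\asymp\min\Big(1,\ \frac{|m'-m|}{\sqrt v}+\frac{|v'-v|}v+\frac{2^{3L/2}}{n^2}\Big).$$
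If $m'=m$, $v'=v$ and $L\to\infty$ within the range~\eqref{eq:range}, then
$$d(T,\Gamma')\sim\frac{25}{36\sqrt\pi}\,\frac{2^{3L/2}}{n^2}.$$
\end{thm}

The proof is given in Appendix~\ref{sec:proofgamma}.

Some lower bound on $L$ is needed here. For $L=1$, equation~\eqref{eq:whittle} and Stirling's formula show that $T$ has atoms of mass at least $c/n$, so that no continuous distribution is within $O(n^{-2})$ of it. We do not claim that $11$ is the smallest possible value.

\subsection{Statistical test of market efficiency}

Consider the test which rejects the EMH when $\widehat I^{L+1}$ exceeds a quantile of the gamma distribution of shape $k$ and scale $\theta/(n\ln2)$. Let $\mathrm{err}(k,\theta)$ be the largest gap between its true and nominal levels, over all nominal levels. This is the Kolmogorov distance between $T$ and the gamma distribution of mean $k\theta$ and variance $k\theta^2$. Inserting~\eqref{eq:mv} in Theorem~\ref{th:gamma} therefore gives the following.

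\begin{cor}\label{cor:test}
Assume the EMH, \eqref{eq:range} and $L\ge11$.
\begin{enumerate}
\item For the test of~\cite{BG}, $\mathrm{err}(K/2,1)\asymp\min(1,K^{3/2}/n)$.
\item With a Bartlett rescaling, $\mathrm{err}(K/2,1+K/(2n))\asymp\min(1,K^{5/2}/n^2)$.
\item With matched moments, $\mathrm{err}(m^2/v,v/m)\asymp\inf_{k,\theta}\mathrm{err}(k,\theta)\asymp K^{3/2}/n^2$.
\item If $K\le\sqrt n/\ell^{C_0}$, this optimal order is also reached with
$$k=\frac K2-\frac{25K^3-12K^2}{24n^2},\qquad\theta=1+\frac K{2n}+\frac{13K^2-6K}{4n^2}.$$
\end{enumerate}
\end{cor}

For the last item, one checks that $k\theta$ and $k\theta^2$ agree with the two expressions in~\eqref{eq:mv} up to $O(K^4/n^3)$. For larger $K$, the exact values of $m$ and $v$ can be used. They only involve the joint distributions of two counts, which a recursion along the walk provides in a number of operations polynomial in $n$.

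As an example, when $L=\lfloor\frac12\log_2n\rfloor$, the errors in the first three items are of order $n^{-1/4}$, $n^{-3/4}$ and $n^{-5/4}$.

\section{Conclusion}\label{sec:conclusion}

Under the EMH and for $2^{11}\le2^L\le n/(\ln n)^{C_0}$, a well-chosen gamma distribution describes the estimated market information with an error of exact order $2^{3L/2}/n^2$, although the data are discrete and the windows overlap. The expansion of the characteristic function also covers $1\le L\le10$, but we have not determined the order of the Kolmogorov distance for these lengths. Our constants are not explicit, so the results do not certify the level of the test on a given short sample. Explicit constants, and the case of unequal probabilities for the two signs, would be natural next steps.

\appendix

\section{Proof of Proposition~\ref{pro:cum}}\label{sec:proofcum}

\begin{proof}
\emph{Cumulants of the counts.} For an array indexed by $\mathcal U^b$, we call norm the largest sum of absolute values obtained by fixing one index and summing over the others. Let $Y_i(u)$ indicate an occurrence of $u$ at position $i$. We have $\sum_uY_i(u)=2$ and $\E Y_i(u)\le1/K$. The expression of cumulants in terms of moments thus shows that, for given positions, the array of joint cumulants $\kappa(Y_{i_1}(u_1),\dots,Y_{i_b}(u_b))$ has norm at most $(2b)^b/K$.

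This array is invariant under translation of the positions, and it vanishes if the ordered positions have a gap larger than $L$. There remain at most $(2bL)^b$ patterns of positions, and a pattern of span $D\le bL$ has $n-D$ translates. Hence, for $b\ge2$ and $n\ge bL$,
\begin{equation}\label{eq:cumx}
\kappa(x_{u_1},\dots,x_{u_b})=\lambda^{1-b/2}\big(B_b+n^{-1}B'_b\big)(u_1,\dots,u_b),
\end{equation}
where $B_b$ and $B'_b$ do not depend on $n$ and have norms at most $(2bL)^{3b}$.

\emph{Diagrams.} We expand $\kappa_r(\widetilde T)$ by multilinearity into cumulants $\kappa(x_{u_1}^{h_1},\dots,x_{u_r}^{h_r})$. Arrange the $M=h_1+\dots+h_r$ factors in $r$ rows. By the formula of Leonov and Shiryaev~\cite{LS}, such a cumulant is the sum, over the partitions $\mathcal P$ of the factors which connect all the rows, of the products of the joint cumulants of the blocks. As the $x_u$ are centred, only partitions without singletons contribute.

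We call \emph{term} the result of choosing $h_1,\dots,h_r$, the partition $\mathcal P$, and one of the two arrays of~\eqref{eq:cumx} in each block, and then summing over $u_1,\dots,u_r$. A term depends on $n$ only through a factor $\lambda^{-j_1}n^{-j_2}$, where $j_2$ is the number of blocks carrying a primed array and
$$j_1=M-r-|\mathcal P|\ \ge\ \frac M2-r=\sum_i\frac{h_i-2}2 .$$
Its \emph{order} is the integer $j=j_1+j_2$. A term of order $j$ has $M\le2(r+j)$, all $h_i\le2j+2$, and $j\le M$.

To bound a term, list the blocks so that each of them meets the first row or a row met by an earlier block. Going through the list backwards, sum over the words of the rows, other than the first one, which appear for the first time in the current block. Each step costs at most the norm of the block, and the word $u_1$ finally takes $3K$ values. The coefficient of $x_u^h$ in $T_h$ is at most $2^h$ in absolute value, and there are at most $(4M)^M$ terms for a given $M$. So the absolute values of the terms of order $j$ add up to at most
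\begin{equation}\label{eq:orderj}
K\lambda^{-j}\big(2L(r+j)\big)^{C(r+j)}.
\end{equation}

Define $\kappa_{r,j}n^{-j}$ as the sum of all the terms of order $j$, with no upper limit on the $h_i$. For $j<R/2$, all these terms are present in $\kappa_r(\widetilde T)$. For $r\le R$, every term of $\kappa_r(\widetilde T)$ has $j\le M\le R^2$, so that~\eqref{eq:cumx} applies and~\eqref{eq:orderj} is at most $K\Lambda^r(\Lambda/\lambda)^j$ for a suitable $\Lambda=\ell^C$. We take $C_0$ so large that $\Lambda^3/\lambda\le1/\ell$. Summing geometric series gives the two inequalities.

\emph{Truncation.} On $\mathcal G$, we have $|T-\widetilde T|\le3n\sum_{h>R}(2\ell^3/\sqrt\lambda)^h$, which is negligible. Each fixed moment of $T$ and of $\widetilde T$ is at most a power of $n$, by $T\le n$ and by the bound on the cumulants. The Cauchy--Schwarz inequality then deals with the complement of $\mathcal G$, and the last assertion follows.
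\end{proof}

\section{Proof of Proposition~\ref{pro:high}}\label{sec:proofhigh}

We use van der Corput's estimate~\cite[Theorems 5.9, 5.11 and 5.13]{Titchmarsh}: if $k\in\{2,3,4\}$ and if a smooth real function $F$ satisfies $|F^{(k)}|\asymp\mu$ on an interval of length at most $\sigma$, where $\sigma\ge1$, then the sum over the integers of this interval satisfies
\begin{equation}\label{eq:vdc}
\frac1\sigma\Big|\sum_je^{\ii F(j)}\Big|\le C\Big(\mu^{1/(2^k-2)}+\sigma^{-2^{2-k}}\mu^{-1/(2^k-2)}\Big).
\end{equation}

\begin{proof}
\emph{Conditional independence.} The $\nu_L$ rotation classes form vertex-disjoint cycles of length $L$ in the de Bruijn graph. We form $q$ disjoint triples of such cycles. For the $i$-th triple, let $D^i\in\mathbb Z^{\mathcal U}$ be equal to $2$ on the vertices and edges of the first cycle, to $-1$ on those of the other two, and to $0$ elsewhere. These vectors have disjoint supports. Each of them sums to zero over the vertices and over the edges, and adding it preserves admissibility.

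Fix $(\iota,\omega,\mathcal T)$ and split the admissible vectors into classes modulo $\sum_i\mathbb ZD^i$. In each class containing a vector which satisfies the condition defining $\mathcal G$, choose one such vector $N^0$ and consider the box
$$\Big\{N^0+\sum_{i=1}^qj_iD^i:\ j_i\in\mathbb Z,\ |j_i|\le\ell^4\sqrt\lambda\Big\}.$$
These boxes are disjoint and cover $\mathcal G$, and $N_u/a_u=1+o(1)$ on their convex hulls. Conditionally on $(\iota,\omega,\mathcal T)$ and on a box, the $j_i$ are independent by~\eqref{eq:whittle}, and $T$ is a constant plus $\sum_if_i(j_i)$ by~\eqref{eq:T}. It is thus enough to bound each conditional factor $\phi(t)=\E e^{\ii tf_i(j_i)}$ by $e^{-c\min(t^2,1)}$ and by $\lambda^{-1/30}$ in the respective ranges. We drop the index $i$.

\emph{One factor.} We have $f(j)=\sum_{D_u\ne0}s_uN_u\ln N_u$, with $N_u=N_u^0+jD_u$. For $k\in\{2,3,4\}$, throughout the box,
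$$f^{(k)}=(1+o(1))(-1)^k(k-2)!\,(2^{k-1}-1)\big(2^k+2(-1)^k\big)L\lambda^{1-k}.$$
In particular $|f^{(k)}|\asymp L\lambda^{1-k}$, and $f''\sim\sigma^{-2}$ with $\sigma^2=\lambda/(6L)$. Moreover
$$f'(0)=\sum_us_uD_u\ln(N_u^0/a_u)=O(L\ell^3/\sqrt\lambda).$$
The conditional law of $j$ is proportional to $e^{-V(j)}$, where $V$ is obtained from~\eqref{eq:whittle} by extending the factorials with Euler's gamma function. The expansions of the first two derivatives of its logarithm give $V'=f'+O(L/\lambda)$ and $V''=f''+O(L/\lambda^2)$. So $V$ is convex, with a minimum at a point $j^*=O(\ell^3\sqrt\lambda)$ which is well inside the box. The probability of $j$ is monotone on each side of $j^*$. It is at most $C\sigma^{-1}e^{-(j-j^*)^2/(4\sigma^2)}$, and at least $c/\sigma$ when $|j-j^*|\le\sigma$.

We cut each side of $j^*$ into intervals of length $\sigma$ and sum by parts. This bounds $|\phi(t)|$ by a constant times the right-hand side of~\eqref{eq:vdc}, with $\mu=|t|L\lambda^{1-k}$. Taking successively $k=2,3,4$, we get
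$$|\phi(t)|\le\begin{cases}C|t|^{-1/2}+CL\lambda^{-1/16}&\text{if }|t|\le\lambda^{7/8},\\ CL(\lambda^{-1/24}+\lambda^{-1/16})&\text{if }\lambda^{7/8}\le|t|\le\lambda^{7/4},\\ CL\lambda^{-1/28}&\text{if }\lambda^{7/4}\le|t|\le\lambda^{5/2}.\end{cases}$$
Since $\lambda\ge\ell^{C_0}$, this is at most $\lambda^{-1/30}$ for $\lambda^{2/5}\le|t|\le\lambda^{5/2}$. It is at most $1/2$ for $t_1\le|t|\le\lambda^{5/2}$, where $t_1\ge1$ is an absolute constant.

Finally, $f(j)-f(j^*)=(j-j^*)^2/(2\sigma^2)+o(1)$ for $|j-j^*|\le\sigma$. If $j'$ is an independent copy of $j$, then $|f(j)-f(j')|$ therefore lies in $[1/(8t_1),1/t_1]$ with probability at least $c$. For $|t|\le t_1$, this gives
$$1-|\phi(t)|^2=\E\big[1-\cos\big(t(f(j)-f(j'))\big)\big]\ge ct^2.\qedhere$$
\end{proof}

\section{Proof of Theorem~\ref{th:cf}}\label{sec:proofcf}

Let $K_*=(\Lambda\ell^2)^6$, which is a power of $\ell$. Laplace's method gives the form of the expansion for $K\le K_*$, hence for every fixed $L$. Proposition~\ref{pro:cum} then bounds its coefficients and extends it to $K>K_*$.

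\begin{proof}
\emph{Step 1: coordinates.} Let $S_w=N_{w1}-N_{w0}$. Let $P$ be the transition matrix of the walk. It is doubly stochastic and all the entries of $P^L$ are equal. For a vertex $w'$, put
$$r_{w'}=\sum_{wb\to w'}\Big(b-\frac12\Big)S_w+\mathbf 1_{\{w'=\iota\}}-\mathbf 1_{\{w'=\omega\}},$$
where the sum is over the two edges entering $w'$. The row vector $r$ has zero sum. The flow condition reads $(N_w)=(N_w)P+r$, and its only solution of total $n$ is $(N_w)=\lambda\mathbf 1+r\sum_{j<L}P^j$. Since $N_{wb}=N_w/2+(b-\frac12)S_w$, we obtain
\begin{equation}\label{eq:coord}
N_u=a_u+(\mathcal LS)_u+o_u .
\end{equation}
The linear map $\mathcal L$ depends only on $L$, has entries in $(2K)^{-1}\mathbb Z$, and satisfies $|\mathcal LS|_\infty\le L|S|_\infty$. Its values sum to zero over the vertices and over the edges. The offset $o_u$ does not depend on $n$ or $S$, satisfies $|o_u|\le L$, and vanishes if $\iota=\omega$. The vectors $S$ which give admissible counts form a coset of a lattice, which depends only on $L$ and contains $2K\mathbb Z^K$.

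Put $\zeta=S/\lambda$ and $\eta=1/\lambda$. Then $N_u/a_u=1+\rho_u$, where $\rho_u=(\lambda/a_u)((\mathcal L\zeta)_u+\eta o_u)$ and $\lambda/a_u\in\{1,2\}$. We have $T=\lambda g(\zeta,\eta)$, with
$$g(\zeta,\eta)=\sum_w(1+\rho_w)\,\psi\Big(\frac{\zeta_w}{1+\rho_w}\Big),\qquad\psi(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
Write $N!=\sqrt{2\pi N}(N/e)^Ne^{\mathrm{St}(N)}$, where $\mathrm{St}(N)=1/(12N)-1/(360N^3)+\cdots$ is Stirling's series. Then~\eqref{eq:whittle} is a constant depending only on $L$, multiplied by $\lambda^{-K/2}e^{-T}\mathcal A(\zeta,\eta)$, where
\begin{equation}\label{eq:A}
\mathcal A=\prod_u(1+\rho_u)^{-s_u/2}\prod_{wb\in\mathcal T}\frac{1+\rho_{wb}}{1+\rho_w}\ \exp\Big(-\sum_us_u\mathrm{St}(N_u)\Big).
\end{equation}

\emph{Step 2: Laplace's method for $K\le K_*$.} Fix an integer $I\ge1$, on which the constants of this step may depend. Let $z=1-\ii t$ with $|t|\le\lambda^{2/5}$, and let $\varepsilon=\lambda^{-1/2}$ and $\xi=\varepsilon S$. At a negligible cost, we restrict the expectation defining $\varphi$ to $|\xi|_\infty\le2\ell^3$. This set contains $\mathcal G$, and all the counts are positive on it. We truncate Stirling's series after the order $I$, at a relative cost $O(K\lambda^{-I})$. Then $e^{-zT}\mathcal A=e^{-z|\xi|^2/2}H$, where
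$$H=\mathcal A(\varepsilon\xi,\varepsilon^2)\exp\Big(-z\big[\varepsilon^{-2}g(\varepsilon\xi,\varepsilon^2)-|\xi|^2/2\big]\Big).$$
Regard $\varepsilon$ for a moment as a complex variable, with $|\varepsilon|\le1/\Theta$ and $\Theta=CK^2|z|(1+|\xi|)^3$. Then $\ln\mathcal A=O(KL|\varepsilon|(1+|\xi|))$ and the square bracket is $O(L|\varepsilon|(1+|\xi|)^3)$. So $H$ is analytic and bounded by $2$ on this disc. By Cauchy's estimates,
$$H=\sum_{h<2I}\varepsilon^hH_h(\xi,z)+O\big((\varepsilon\Theta)^{2I}\big),\qquad|H_h|\le2\Theta^h,$$
where the $H_h$ are polynomials and $H_0=1$. At the true value of $\varepsilon$ and on our set, $\varepsilon\Theta\le\ell^Cn^{-1/10}$, so the remainder is $O(n^{-I/6})$.

For each $(\iota,\omega,\mathcal T)$, the vector $\xi$ runs over a union of product grids of mesh $2K\varepsilon$, whose number depends only on $L$. Give each point of a grid the weight $(2K\varepsilon/\sqrt{2\pi})^K$. The weighted sum over a grid of $e^{-z|\xi|^2/2}$ times a monomial of bounded degree is a product of one-dimensional sums. By Poisson's summation formula, it differs negligibly from the corresponding integral, because
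$$\mathrm{Re}(1/z)\,(2K\varepsilon)^{-2}\ge c\lambda^{1/5}/K^2\ge n^{1/6}.$$
In particular, the weights times $e^{-|\xi|^2/2}$ form a product measure of mass $1+o(1)$ with Gaussian tails. So the remainder contributes $O(n^{-I/6})$, and putting back the points with $|\xi|_\infty>2\ell^3$ in the polynomial terms has a negligible effect. Up to a negligible term, we obtain
\begin{equation}\label{eq:laplace}
\varphi(t)=c_L\Big(z^{-K/2}\sum_{h<2I}\varepsilon^h\big\langle H_h(Z/\sqrt z,z)\big\rangle+O(n^{-I/6})\Big).
\end{equation}
Here $c_L$ depends only on $L$, and $\langle\cdot\rangle$ averages over a standard Gaussian vector $Z\in\mathbb R^K$ and a uniformly chosen triple $(\iota,\omega,\mathcal T)$. Taking $t=0$ and $n\to\infty$ with $L$ fixed shows that $c_L=1$.

With $\xi=Z/\sqrt z$ and $\nu=\varepsilon/\sqrt z$, we have
$$H=\mathcal A(\nu Z,\eta)\exp\Big(-\nu^{-2}g(\nu Z,\eta)+|Z|^2/2\Big).$$
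For every $\eta$, the function $g$ vanishes to second order at $\zeta=0$. So $H$ is a formal power series in $(\nu,\eta)$, with coefficients which are polynomial in $Z$ and free of $z$. It is invariant under $(\nu,Z)\mapsto(-\nu,-Z)$. Therefore $\langle H\rangle=\mathcal F(\nu^2,\eta)$, where $\mathcal F$ is a real formal series with constant term $1$. The sum in~\eqref{eq:laplace} is the part of $\mathcal F(\eta/z,\eta)$ of degree less than $I$ in $\eta$. Since $1/z=1+y$ and $\eta=K/n$, the identity
$$\ln\mathcal F(\eta/z,\eta)=\sum_{j\ge1}p_j(y)n^{-j}$$
defines polynomials with $\deg p_j\le j$. We have $p_j(0)=0$ because $\varphi(0)=1$ for every $n$ and $I$ is arbitrary.

\emph{Step 3: size of the coefficients.} For fixed $L$, Step~2 applies equally to $\E[e^{(1-z)T};|\xi|_\infty\le2\ell^3]$ on the complex disc $|z-1|\le1/2$. By Cauchy's formula and $T\le n$, the asymptotic series of the moments of $T$, hence of its cumulants, are obtained by termwise differentiation. Comparing with Proposition~\ref{pro:cum}, we get $\kappa_{r,0}=(r-1)!\,K/2$ and
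\begin{equation}\label{eq:ident}
p_j\Big(\frac\tau{1-\tau}\Big)=\sum_{r\ge1}\kappa_{r,j}\frac{\tau^r}{r!}.
\end{equation}
These identities do not involve $n$ and hold for every $L$. Substitute $\tau=y/(1+y)$. As $\deg p_j\le j$, only the $\kappa_{r,j}$ with $r\le j$ are needed to recover $p_j$, and they appear with coefficients at most $2^j$ in absolute value. This gives the bound on $\|p_j\|$.

Consequently $\|p_j\|n^{-j}\le K(\ell^C/\lambda)^j$ for $j\le\ell$, and these numbers add up to less than $K/8$. For real $t$, we have $\mathrm{Re}\,y=-|y|^2$ and $|y|^2\le\min(1,\ln(1+t^2))$. It follows that
\begin{equation}\label{eq:decay}
|\Psi(t)|\le(1+t^2)^{-K/8}.
\end{equation}

If $K\le K_*$, the function $x\mapsto\exp(\sum_{j\le\ell}p_j(y)x^j)$ is bounded on a complex disc of radius $\ell^{-C}$. Its value at $1/n$ thus differs from that of its Taylor polynomial of degree $I-1$ by $O((\ell^C/n)^I)$. By~\eqref{eq:laplace}, $\varphi-\Psi$ is $O(n^{-I/6})$ for every $I$, so it is negligible.

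\emph{Step 4: the case $K>K_*$.} Let $t_0=\ell^2/\sqrt K$, so that $K(\Lambda t_0)^3\le1$. For $t_0\le|t|\le\lambda^{2/5}$, both $\varphi$ and $\Psi$ are negligible, by Proposition~\ref{pro:high}, \eqref{eq:q} and~\eqref{eq:decay}.

Now let $|t|\le t_0$ and put $Q(\tau)=\sum_{r=2}^R\kappa_r(\widetilde T)\tau^r/r!$. Proposition~\ref{pro:cum} gives $\kappa_2(\widetilde T)\le K$, and then $|Q|\le C\ell^4$ on the complex disc $|\tau|\le2t_0$. The $r$-th Taylor coefficient of $e^Q$ is thus at most $e^{C\ell^4}(2t_0)^{-r}$ in absolute value. For $r\le R$, this coefficient equals $\E(\widetilde T-\E\widetilde T)^r/r!$. Since $R$ is even, Taylor's formula for a characteristic function yields
$$\big|\E e^{\ii t(\widetilde T-\E\widetilde T)}-e^{Q(\ii t)}\big|\le3e^{C\ell^4}2^{-R},$$
which is negligible. By~\eqref{eq:ident} and Proposition~\ref{pro:cum} with $J=\lfloor\ell\rfloor$, the quantity $\ii t\E\widetilde T+Q(\ii t)$ differs negligibly from the Taylor polynomial of degree $R$ of $\ln\Psi$. So does $\ln\Psi(t)$ itself, because $|\ln\Psi|\le CK$ on the complex disc of radius $1/2$. As $\E|T-\widetilde T|$ is negligible, so is $\varphi-\Psi$.

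\emph{Step 5: the first two polynomials.} Here $L$ is fixed. We first consider the model conditioned on $\iota=\omega$, which consists of $n$ independent bits on a circle. Step~2 and the termwise differentiation apply to it, with the average restricted to $\iota=\omega$. Call $\mathcal F^\circ$ the resulting series. The offsets vanish, so $g$ does not depend on $\eta$, and~\eqref{eq:A} gives
$$\mathcal A(\zeta,\eta)=\mathcal A(\zeta,0)e^{-\eta U(\zeta)+O(\eta^3)},\qquad U=\frac1{12}\sum_u\frac{s_u\lambda/a_u}{1+\rho_u}.$$
The constant term of $U$ is $K/4$, its linear term is zero, and its quadratic term is
$$U_2(\zeta)=\frac1{12}\sum_us_u(\lambda/a_u)^3(\mathcal L\zeta)_u^2.$$
In the original model, $S$ is a sum of martingale differences and $\xi$ has identity covariance. So $\E(\mathcal LZ)_u^2=\lim_n\E x_u^2$ by~\eqref{eq:coord}, and~\eqref{eq:sumvar} gives
$$\E U_2(Z)=\frac{8(K-1/2)-(K-1)}{12}=\frac{7K-3}{12}.$$
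Modulo terms of total degree at least $3$, we have therefore
$$\ln\mathcal F^\circ(x,\eta)=\ln\mathcal F^\circ(x,0)-\frac K4\eta-\frac{7K-3}{12}\eta x .$$
The total probability is $1$, that is $\mathcal F^\circ(\eta,\eta)=1$. This forces
$$\ln\mathcal F^\circ(x,0)=\frac K4x+\frac{7K-3}{12}x^2+\cdots,$$
and gives the announced $p_1$ and $p_2$ for the circular model.

At $\eta=0$, the series $H$ does not depend on $\iota$, so $\mathcal F(x,0)=\mathcal F^\circ(x,0)$. The coefficient of $y^j$ in $p_j$ is thus the same in both models. It remains to compare the coefficients of $y$ in $p_2$, that is to show that the two means of $T$ differ by $o(n^{-2})$.

For large $n$, the $r$-th cumulant of $N_u$ has the form $n\alpha_r+\beta_r$ in the original model, as in~\eqref{eq:cumx}, and it is $n\alpha_r$ on the circle. We use~\eqref{eq:taylor} up to $h=8$, which leaves an error $o(n^{-3})$ in both means. The terms $h=2$ have equal means, since~\eqref{eq:sumvar} holds in both models. For $h\ge5$, the means differ by $O(n^{-\lceil h/2\rceil})$. The terms $h=3$ and $h=4$ leave the difference
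\begin{equation}\label{eq:diff}
\sum_us_u\Big(-\frac{\beta_3}{6a_u^2}+\frac{n\alpha_2\beta_2}{2a_u^3}\Big)+O(n^{-3}).
\end{equation}
Fix $u$ and let $\varpi=2^{-|u|}$. For $j\ge1$, let $\varpi+e_j$ be the probability of an occurrence of $u$ at position $i+j$ given one at position $i$. Only finitely many $e_j$ are nonzero, and we put $E_r=\sum_jj^re_j$. Given an occurrence, earlier and later occurrences are independent. So the covariance of two indicators at distance $j$ is $\varpi e_j$. The third joint cumulant is $\varpi(1-2\varpi)e_j$ when one of these two is repeated, and $\varpi e_je_{j'}-\varpi^2e_{j+j'}$ for three positions with gaps $j,j'\ge1$. Summing over the positions,
\begin{gather*}
\alpha_2=\varpi(1-\varpi+2E_0),\qquad\beta_2=-2\varpi E_1,\\
\beta_3=-6\varpi(1-2\varpi)E_1-12\varpi E_0E_1+6\varpi^2(E_2-E_1).
\end{gather*}
Hence $\beta_3-3\alpha_2\beta_2/\varpi=6\varpi^2E_2$, and the sum in~\eqref{eq:diff} equals $-n^{-2}\sum_us_uE_2(u)$. This is zero: the coincidence probability used for~\eqref{eq:sumvar} means precisely that $\sum_{|u|=p}e_j(u)=0$ for each $j$.

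Finally, \eqref{eq:mv} follows from~\eqref{eq:ident} and Proposition~\ref{pro:cum} with $J=2$.
\end{proof}

\section{Proof of Theorem~\ref{th:gamma}}\label{sec:proofgamma}

We use Esseen's inequality~\cite[Chapter V]{Petrov}. Let $F$ be a distribution function, and let $G$ be a differentiable function of bounded variation with the same limits at $\pm\infty$. If $\widehat F$ and $\widehat G$ are their Fourier--Stieltjes transforms, then for all $B>0$,
$$\sup|F-G|\le C\int_{-B}^B|\widehat F-\widehat G|\frac{dt}{|t|}+\frac CB\sup|G'|.$$

\begin{proof}
Put $\Delta=K^{3/2}/n^2=K^{-1/2}\lambda^{-2}$ and $B=\lambda^{5/2}$.

\emph{Step 1: reduction to $\Psi$.} We claim that
\begin{equation}\label{eq:int}
\int_{-B}^B|\varphi-\Psi|\frac{dt}{|t|}=o(\Delta).
\end{equation}
For $|t|\le n^{-4}$, we use $|\varphi-\Psi|\le Cn|t|$. From there up to $\lambda^{2/5}$, we use Theorem~\ref{th:cf}. Beyond, Proposition~\ref{pro:high} and~\eqref{eq:decay} bound the integral by $C\ell\lambda^{-q/30}$ plus a negligible term. By~\eqref{eq:q}, we have $\sqrt K\lambda^{-(q-61)/30}\le C$. So this bound is at most $C\ell\lambda^{-1/30}\Delta=o(\Delta)$.

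\emph{Step 2: the matched distribution.} Write $\ln\Psi=\frac K2\ln(1+y)+\sum_{j\ge1}A_jy^j$. By Theorem~\ref{th:cf},
$$A_1\sim\frac K{4\lambda},\qquad A_2\sim\frac{7K-3}{12\lambda^2},\qquad\sum_{j\ge3}|A_j|=o\Big(\frac K{\lambda^2}\Big).$$
By~\eqref{eq:ident} and Proposition~\ref{pro:cum}, the numbers $\bar m=K/2+A_1$ and $\bar v=K/2+2A_1+2A_2$ differ negligibly from $m$ and $v$. Let $\Gamma$ be the gamma distribution of mean $\bar m$ and variance $\bar v$, with shape $k$, scale $\theta$ and characteristic function $\gamma$. Then $\theta-1\sim1/(2\lambda)$ and
$$\delta:=\frac K2-k=\frac{KA_2-A_1^2}{\bar v}\sim\frac{25K-12}{24\lambda^2},\qquad\text{so that }\delta K^{-3/2}\asymp\Delta.$$
We have $\ln\gamma=k\ln(1+y)+k\sum_{j\ge1}(\theta-1)^jy^j/j$. The difference $\ln\Psi-\ln\gamma$ has no term in $y$ or $y^2$, by the choice of $\bar m$ and $\bar v$. Hence
\begin{equation}\label{eq:ratio}
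\begin{aligned}
\ln\Psi-\ln\gamma&=\delta\Big(\ln(1+y)-y+\frac{y^2}2\Big)+\sum_{j\ge3}\Big(A_j-\frac{k(\theta-1)^j}j\Big)y^j\\
&=\delta\Big(\ln(1+y)-y+\frac{y^2}2\Big)+o(\delta|y|^3).
\end{aligned}
\end{equation}
For real $t$, this is $O(\delta|t|^3)$, and $\gamma$ also satisfies~\eqref{eq:decay}. So $|\Psi-\gamma|\le C\delta|t|^3(1+t^2)^{-K/8}$. The density of $\Gamma$ is at most $C/\sqrt K$. Esseen's inequality and~\eqref{eq:int} give
\begin{equation}\label{eq:upper}
d(T,\Gamma)\le C\Delta.
\end{equation}

\emph{Step 3: upper bound.} Let $\gamma'$ be the characteristic function of $\Gamma'$, and put
$$\alpha_1=\frac{m'-\bar m}{\sqrt{\bar v}},\qquad\alpha_2=\frac{v'-\bar v}{\bar v},\qquad\alpha=|\alpha_1|+|\alpha_2|,\qquad s=t\sqrt{\bar v}.$$
The first assertion of the theorem is equivalent to $d(T,\Gamma')\asymp\min(1,\alpha+\Delta)$. We have
$$\ln\gamma=\ii t\bar m-\bar vt^2\int_0^1\frac{x\,dx}{1-\ii x\theta t},$$
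and similarly for $\gamma'$, whose scale is $\theta(1+O(\alpha))$ when $\alpha$ is small. So, for small $\alpha$,
\begin{equation}\label{eq:twogamma}
|\ln\gamma'-\ln\gamma|\le C\alpha(|s|+|s|^2),
\end{equation}
both for real $s$ and for complex $|s|\le2$. On the real line, $|\gamma|$ and $|\gamma'|$ are then at most $(1+t^2/2)^{-K/8}$, and Fourier inversion gives $d(\Gamma,\Gamma')\le C\alpha$. This bound is trivial when $\alpha$ is not small. With~\eqref{eq:upper}, it proves the upper bound.

\emph{Step 4: lower bound.} Suppose that it fails. There is then a sequence of triples $(n,L,\Gamma')$, with $n\to\infty$, along which $d(T,\Gamma')=o(\min(1,\alpha+\Delta))$. In particular $d(\Gamma,\Gamma')\to0$. We standardize all the distributions by $x\mapsto(x-\bar m)/\sqrt{\bar v}$. Along a subsequence, the images of $\Gamma$ and $\Gamma'$ converge to the same limit. This limit is the standard normal law or a standardized gamma law of shape larger than $1$, and its characteristic function $\gamma_\infty$ has no real zero.

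The shape of $\Gamma'$ is eventually larger than $1$. Otherwise its distribution function would be concave on its support, and so would that of the limit. Thus $\Gamma'$ is log-concave. A sequence of log-concave laws with a nondegenerate weak limit has uniformly exponential tails, so its moments converge. Therefore $\alpha\to0$.

By~\eqref{eq:ratio} and~\eqref{eq:twogamma}, the functions $(\ln\Psi-\ln\gamma')/(\alpha+\Delta)$ are analytic and uniformly bounded on $|s|<2$. Along a further subsequence, they converge locally uniformly to a function $\Phi$, and $\alpha/(\alpha+\Delta)$ converges. We claim that $\Phi$ is not identically zero.
\begin{itemize}
\item If the limit of $\alpha/(\alpha+\Delta)$ is positive, this is seen on the coefficients of $s$ and $s^2$ in $\ln\Psi-\ln\gamma'$, which are $-\ii\alpha_1$ and $\alpha_2/2$.
\item If this limit is zero, $\Phi$ is also the limit of $(\ln\Psi-\ln\gamma)/\Delta$. By~\eqref{eq:ratio}, the coefficient of $s^3$ in this function has modulus $(1+o(1))\delta/(3\bar v^{3/2}\Delta)\ge c$.
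\end{itemize}
By Theorem~\ref{th:cf}, $e^{-\ii t\bar m}(\varphi-\gamma')/(\alpha+\Delta)$ converges to $\gamma_\infty\Phi$, uniformly for $s\in[-1,1]$. Choose a smooth function $\chi$ supported in $[-1,1]$ with $\int\chi\gamma_\infty\Phi\ne0$. Its Fourier transform has bounded variation, so an integration by parts gives
$$\Big|\int\chi(s)e^{-\ii t\bar m}\big(\varphi(t)-\gamma'(t)\big)ds\Big|\le C_\chi\,d(T,\Gamma')=o(\alpha+\Delta).$$
This is a contradiction.

\emph{Step 5: the constant.} By Step~3, the gamma distribution of mean $m$ and variance $v$ is at a negligible distance from $\Gamma$. Let $G$ be the distribution function of $\Gamma$. The function $G-\delta G'''/3$ has a derivative bounded by $C/\sqrt K$, and its transform is $\gamma(t)(1+\delta(\ii t)^3/3)$. By~\eqref{eq:ratio} and the inequality $|e^x-1-x|\le|x|^2\max(1,|e^x|)$, this transform differs from $\Psi$ by at most
$$\big(o(\delta)|t|^3+C\delta t^4+C\delta^2t^6\big)(1+t^2)^{-K/8}.$$
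When $K\to\infty$, the integral of this bound against $dt/|t|$ is $o(\Delta)$. Esseen's inequality and~\eqref{eq:int} then give $d(T,\Gamma)=\frac\delta3\sup|G'''|+o(\Delta)$. By Fourier inversion, the second derivative of the standardized gamma density converges uniformly to that of the standard normal density, whose largest modulus is $1/\sqrt{2\pi}$. Hence
$$d(T,\Gamma)\sim\frac{25K}{72\lambda^2}\cdot\frac{(K/2)^{-3/2}}{\sqrt{2\pi}}=\frac{25}{36\sqrt\pi}\,\Delta.\qedhere$$
\end{proof}

\end{document}
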